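# A DISTRIBUTION-FREE COULOMB POTENTIAL AND ASYMPTOTICALLY EFFICIENT ESTIMATING FUNCTIONS FOR LOCATION VECTORS

Claude

*Autonomous unpublished manuscript*

An explicit Coulomb potential on $\mathbb R^p$, $p\ge4$, is constructed by charging the subspaces on which coordinates coincide. It does not depend on the error distribution. For every error density with finite Fisher information, its Stein-type estimating function has a smaller mean squared norm than the likelihood estimating function. If the errors are also i.i.d. and the empirical distributions of the locations are tight, it attains the empirical Bayes bound as $p\to\infty$. Evaluated at regression residuals, the same potential serves as a likelihood. It satisfies the first two Bartlett identities exactly for all exchangeable errors with finite Fisher information, and for i.i.d. errors its Godambe efficiency tends to one. No moment or symmetry condition is imposed. The asymptotic results follow from an approximate Pythagorean relationship, valid under arbitrary dependence.

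*Key words and phrases*: Adaptive estimation, Bartlett identities, Coulomb potential function, empirical Bayes, estimating function, Fisher information, multiple shrinkage, Pythagorean relationship.

## 1. Introduction

Two papers of Stein in the Third Berkeley Symposium started two different theories. Stein (1956a) showed that the usual estimator of a normal mean vector can be improved by shrinkage. Stein (1956b) argued that certain location parameters can be estimated asymptotically as well with an unknown error density as with a known one. The first is a statement about a fixed dimension, and the second is a statement about a limit.

Ohnishi and Yanagimoto (2003) found a distribution-free form of the first theory. Let $x\in\mathbb R^p$ have a density $g$ with finite Fisher information. They proved that the Coulomb potential $u$ of finitely many positive point charges satisfies

$$E\|\nabla\log g\|^2=E\|\nabla\log g-\nabla\log u\|^2+E\|\nabla\log u\|^2. \tag{1.1}$$

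In any such location family, therefore, $-\nabla\log g+\nabla\log u$ is superior in mean squared norm to the likelihood estimating function $-\nabla\log g$. A single charge and normal errors give the estimator of James and Stein (1961).

The equality (1.1) does not say that the improvement is large. Take i.i.d. errors $z_i$ with density $f$ and Fisher information $I(f)$, and put a single charge at the true location. The improvement is then $p/E z_1^2+o(p)$, out of a total of $pI(f)$. The ratio tends to one only for normal errors. It tends to zero for the Cauchy distribution, a motivating example of that paper.

We show that one fixed system of charges removes this deficiency for all $f$ at once. Its potential has the form

$$u(x)=\sum_{\mathcal P}q_{\mathcal P}\,S_{\mathcal P}(x)^{-(p-|\mathcal P|-2)/2}, \tag{1.2}$$

where $\mathcal P$ runs over partitions of the coordinates, $S_{\mathcal P}$ is the within-group sum of squares, and the $q_{\mathcal P}$ are explicit constants. It satisfies (1.1) for every $p\ge4$. Moreover, for every $f$ with $I(f)<\infty$,

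$$\frac1p\,E\sum_{i=1}^p\Big\{\partial_i\log u(z)-\frac{f'}{f}(z_i)\Big\}^2\longrightarrow0. \tag{1.3}$$

Thus a force which involves no unknown quantity reproduces the unknown score.

There are two main consequences. The first concerns Stein-type estimation with i.i.d. errors of finite Fisher information. The estimating function is superior to the likelihood one at every location vector. It also attains asymptotically the bound of Robbins (1951) for this criterion, provided that the empirical distributions of the locations are tight.

The second concerns regression. For a symmetric and translation invariant function of the residuals, Laplace's equation turns out to be the distribution-free form of the information identity. Hence (1.2) is a pseudo-likelihood whose score is exactly unbiased and exactly information unbiased. By (1.3) this score is also asymptotically efficient. The same potential thus answers both of Stein's questions.

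The ingredients of (1.2) are known. Superharmonic shrinkage is due to Stein (1981). Superposition over subspaces is due to George (1986a, b), who also proposed a clustering version; see Bhagwat *et al.* (2026) for recent work. Our weights are those of Ewens (1972), so that $u$ is an improper version of the marginal density of a Dirichlet mixture of normals (Lo, 1984). The criterion is the score matching distance of Hyvärinen (2005).

For known normal errors, the empirical Bayes bound is attained by Brown and Greenshtein (2009), Jiang and Zhang (2009), and Ignatiadis and Kankanala (2026). The last two papers have faster rates in that case than we prove. For unknown errors, Hájek (1962) gave adaptive rank tests, and Stone (1975) and Bickel (1982) gave adaptive estimators based on truncated kernel estimates of the score. Under stronger assumptions than $I(f)<\infty$, Chae *et al.* (2019) proved a Bernstein–von Mises theorem for mixture priors, and Wibisono *et al.* (2024) obtained optimal rates for score estimation. Information unbiasedness was studied by Lindsay (1982) and, for adjusted parametric profile likelihoods, by McCullagh and Tibshirani (1990). To our knowledge, no earlier procedure combines these exact distribution-free identities with full efficiency under finite Fisher information alone.

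Section 2 defines the criterion and the potential. Section 3 contains the main theorem. Sections 4 and 5 treat Stein-type estimation and regression. Section 6 shows that charges are necessary and that the exponent in the main theorem is sharp. Four lemmas are proved in the Appendix.

## 2. Formulation of the criterion and the potential

Throughout, $p\ge4$, and $C$ denotes an absolute constant which may change from line to line.

A density $g$ on $\mathbb R^p$ is said to have *finite Fisher information* if $\sqrt g$ belongs to the Sobolev space $H^1(\mathbb R^p)$. We put $\nabla\log g=2\nabla\sqrt g/\sqrt g$ where $g>0$, and zero elsewhere, and

$$\mathcal I(g)=E\|\nabla\log g\|^2 .$$

In one dimension we write $I(f)$. For a Borel vector field $U$, the risk of the estimating function $-\nabla\log g+U$ is

$$R(U)=E\|-\nabla\log g(x)+U(x)\|^2. \tag{2.1}$$

When $g$ is a member of a location family, this is the criterion of Ohnishi and Yanagimoto (2003), and $R(0)=\mathcal I(g)$ is the risk of the likelihood estimating function.

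Let $\mathcal P$ be a partition of $\{1,\dots,p\}$ into $k=|\mathcal P|$ blocks. The vectors which are constant on each block form a $k$-dimensional subspace $F_{\mathcal P}$. The squared distance from $x$ to this subspace is

$$S_{\mathcal P}(x)=\sum_{B\in\mathcal P}\sum_{i\in B}(x_i-\bar x_B)^2 .$$

From now on, $u$ denotes the function (1.2), with the sum taken over all partitions having $k\le p-3$, and with

$$q_{\mathcal P}=\frac{\Gamma((p-k-2)/2)}{2\,\pi^{(p-k)/2}\,p!}\prod_{B\in\mathcal P}\frac{(|B|-1)!}{\sqrt{|B|}} .$$

Each term is the Coulomb potential of a uniform charge on $F_{\mathcal P}$. Hence $u$ is positive and harmonic on the complement $\Omega$ of these subspaces. It is invariant under permutations of the coordinates and under translation along $\mathbf 1=(1,\dots,1)^T$. We set

$$a(x)=\nabla\log u(x),\qquad x\in\Omega .$$

The definition presupposes a unit of length, and any fixed unit will do. We do not discuss the numerical evaluation of the sum.

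Let $\phi_t$ be the $N(0,t)$ density, and let $\Phi_t(x)=\prod_i\phi_t(x_i)$. Elementary integration gives

$$u(x)=\frac1{p!}\sum_{\mathcal P}\prod_{B\in\mathcal P}(|B|-1)!\int_0^\infty\!\!\int_{\mathbb R^k}\Phi_t(x-m)\,dc\,dt, \tag{2.2}$$

where $c=(c_B)_{B\in\mathcal P}$ and $m_i=c_B$ for $i\in B$.

Finally, let $N(x)$ be the number of intervals $[j,j+1)$, $j\in\mathbb Z$, which contain at least one coordinate of $x$. This count will take the place of moment conditions.

## 3. Two Pythagorean relationships

The first relationship is a routine extension of Corollary 6.2 of Ohnishi and Yanagimoto (2003) from points to subspaces.

**THEOREM 3.1.** *Let $g$ have finite Fisher information. Then $\|a\|^2$ and all $\partial_ja_i$ are integrable, and*

$$E[\partial_ja_i]=-E[a_i\,\partial_j\log g]. \tag{3.1}$$

*Moreover,*

$$E[a\cdot\nabla\log g]=E\|a\|^2>0,\qquad R(0)=R(a)+E\|a\|^2. \tag{3.2}$$

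PROOF. Differentiating (1.2) shows that $\|a\|^2$ and $|\partial_ja_i|$ are at most $C_p\sum_{\mathcal P}S_{\mathcal P}^{-1}$, where $C_p$ depends only on $p$. Each $F_{\mathcal P}$ has codimension at least three. Hardy's inequality in the normal directions therefore gives

$$\int h^2S_{\mathcal P}^{-1}\,dx\le4\int\|\nabla h\|^2dx,\qquad h\in H^1 .$$

It follows that both sides of

$$\int h^2\,\partial_ja_i\,dx=-2\int a_i\,h\,\partial_jh\,dx$$

are continuous in $h\in H^1$. They agree for $h\in C_c^\infty(\Omega)$. This space is dense in $H^1$, because cutting off a test function within distance $\eta$ of the subspaces costs $O(\eta)$ in squared norm. Taking $h=\sqrt g$ proves (3.1).

Harmonicity of $u$ means that $\operatorname{div}a=-\|a\|^2$. The trace of (3.1) then gives the equalities in (3.2). Every term of $u$ is homogeneous of degree at most $-1$, so $x\cdot a(x)\le-1$ and $a$ never vanishes. □

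Theorem 3.1 compares $a$ with the zero field. Our main theorem compares it with every Lipschitz field which treats the coordinates separately and alike, including fields chosen with knowledge of $g$. No independence is assumed.

**THEOREM 3.2.** *Let $g$ be a density on $\mathbb R^p$ with finite Fisher information, and let $\nu\in(0,1]$ satisfy $EN(x)\le\nu p$. Put*

$$\varepsilon=\nu^{1/3}\Big\{\Big(1+\frac{\mathcal I(g)}p\Big)\log\frac e\nu\Big\}^{1/2}.$$

*Let $v\in C^1(\mathbb R)$ have a bounded derivative, and suppose that $V(x)=(v(x_1),\dots,v(x_p))^T$ satisfies $E\|V\|^2<\infty$. Then*

$$\big|R(V)-R(a)-E\|a-V\|^2\big|\le C\,\|v'\|_\infty\,p\,\varepsilon. \tag{3.3}$$

*In particular, $R(a)\le R(V)+C\|v'\|_\infty\,p\,\varepsilon$.*

PROOF. Integration by parts gives $R(V)=\mathcal I(g)+E\|V\|^2+2E\sum_iv'(x_i)$. Together with (3.2), this yields

$$R(V)-R(a)-E\|a-V\|^2=2EW,\qquad W(x)=\sum_{i=1}^p\{v(x_i)a_i(x)+v'(x_i)\}. \tag{3.4}$$

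The function $W$ is linear in $v$. It vanishes for constant $v$, since $\mathbf 1\cdot a=0$. We may therefore assume $\|v'\|_\infty=1$, and it suffices to prove $E|W|\le Cp\varepsilon$.

Lemma 4 in the Appendix controls $W$ under a narrow normal distribution centered at a lattice point. We will write $g$ as a mixture of distributions which are close to such normals in relative entropy.

*Step 1: random rounding.* Put

$$\delta=\nu^{1/3},\qquad \ell=\log(e/\delta),\qquad s=\delta^2\ell,\qquad Z(w)=\sum_{j\in\mathbb Z}\phi_s(w-j\delta).$$

By Poisson summation,

$$\delta Z(w)=1+2\sum_{n\ge1}\rho^{\,n^2}\cos(2\pi nw/\delta),\qquad \rho=e^{-2\pi^2\ell}\le10^{-8}\delta .$$

Hence $1/2\le\delta Z\le2$ and $|Z'/Z|\le1$. The bound $\delta Z\le2$ also holds with $2s$ in place of $s$.

Given $x$, draw $y_1,\dots,y_p\in\delta\mathbb Z$ independently, with probabilities $\phi_s(x_i-y_i)/Z(x_i)$. Since $w^4\phi_s(w)\le Cs^2\phi_{2s}(w)$, we have

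$$E(x_i-y_i)^4\le Cs^2,\qquad E\|x-y\|^2\le Cps. \tag{3.5}$$

Let $K(y)$ be the number of distinct coordinates of $y$. Those $y_i$ with $|y_i-x_i|\le1$ take at most $4N(x)/\delta$ values. By (3.5), the expected number of the others is at most $Cps^2$. Thus

$$EK(y)\le4\nu p/\delta+Cps^2. \tag{3.6}$$

*Step 2: relative entropy.* The conditional density of $x$ given $y$ is proportional to

$$\Phi_s(x-y)\,g(x)\Big/\prod_iZ(x_i).$$

Let $\mathrm{KL}_y$ be its relative entropy with respect to $N_p(y,sI_p)$. The logarithmic Sobolev inequality of Gross (1975) states that a law having density $r$ with respect to $N_p(y,sI_p)$ has relative entropy at most $s/2$ times the mean of $\|\nabla\log r\|^2$ under that law. Averaging over $y$, we obtain

$$E\,\mathrm{KL}_y\le\frac s2\,E\Big\|\nabla\log g(x)-\nabla\sum_i\log Z(x_i)\Big\|^2\le s\{\mathcal I(g)+p\}. \tag{3.7}$$

*Step 3: change of measure.* For a function $F$ bounded above, Jensen's inequality gives

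$$E[F(x)\mid y]\le\mathrm{KL}_y+\log\int e^{F(x)}\Phi_s(x-y)\,dx .$$

Take $F=\lambda|W|-\|x-y\|^2$ with $0<\lambda\le1/4$. This is bounded above by Lemma 1. Apply Lemma 4, average over $y$, and use (3.5)–(3.7). Since $\ell s^2\le s$ and $\nu/\delta=\delta^2$, the result is

$$\lambda E|W|\le17\lambda^2p+C\delta^2\ell\,\{\mathcal I(g)+p\}\le17\lambda^2p+Cp\varepsilon^2 .$$

If $\varepsilon\le1$, choose $\lambda=\varepsilon/4$. If $\varepsilon>1$, use the bound $|W|\le3p$ of Lemma 1. □

## 4. Mutually independent case

Let $g(x)=\prod_if(x_i-\mu_i)$ with $I(f)<\infty$, and let $G_\mu$ be the empirical distribution of $\mu_1,\dots,\mu_p$. For a distribution $G$ on $\mathbb R$, set

$$B(G)=I(f)-I(f*G).$$

For $v\in C_c^\infty(\mathbb R)$ and $q=f*G_\mu$,

$$\frac{R(V)}p=I(f)+\int(v^2+2v')\,q=B(G_\mu)+\int\Big(v-\frac{q'}q\Big)^2q. \tag{4.1}$$

Since $C_c^\infty$ is dense in $L^2(q)$, the infimum over $v$ is $B(G_\mu)$. This is Robbins's bound for the criterion (2.1).

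If the $\mu_i$ are drawn independently from $G$, the Bayes field is $E[\nabla\log g\mid x]$. Its components are $(f*G)'(x_i)/(f*G)(x_i)$, and its Bayes risk is $pB(G)$. No field has a smaller average risk, even one that depends on $f$ and $G$.

**THEOREM 4.1.** *Fix a density $f$ with $I(f)<\infty$.*

(i) *For every $p\ge4$ and every $\mu\in\mathbb R^p$, $R(a)<R(0)=pI(f)$.*

(ii) *For every tight set $\mathcal K$ of distributions on $\mathbb R$,*

$$\limsup_{p\to\infty}\ \sup_{\mu:\,G_\mu\in\mathcal K}\Big\{\frac{R(a)}p-B(G_\mu)\Big\}\le0 .$$

*In particular, (1.3) holds.*

(iii) *If the $\mu_i$ are drawn independently from any distribution $G$, the Bayes risk of $a$ is $pB(G)+o(p)$.*

PROOF. Part (i) is Theorem 3.1. For (ii), tightness allows us to consider only sequences along which $p\to\infty$ and $G_\mu$ converges weakly to a distribution $G$.

We first show that $B(G_\mu)\to B(G)$. For each integrable $w$, we have $w*G_\mu\to w*G$ in $L^1$. Apply this to $w=f$, $f'$ and $f'^2/f$, and pass to a subsequence with almost everywhere convergence. The Schwarz inequality gives

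$$\frac{(f'*G_\mu)^2}{f*G_\mu}\le\frac{f'^2}{f}*G_\mu .$$

The limit of the right-hand side vanishes where $f*G=0$. The generalized dominated convergence theorem now yields $I(f*G_\mu)\to I(f*G)$.

Next, for a positive integer $M$ we have $N(x)\le2M+\#\{i:|x_i|\ge M\}$. Tightness therefore implies $EN(x)/p\to0$. Since $\mathcal I(g)/p=I(f)$, we may take $\varepsilon\to0$ in Theorem 3.2. For each $v\in C_c^\infty$, (4.1) then gives

$$\limsup\frac{R(a)}p\le I(f)+\int(v^2+2v')\,(f*G).$$

The infimum of the right-hand side is $B(G)$, which proves (ii). The case $\mu=0$ is (1.3).

By (3.2), the Bayes risk in (iii) is $pI(f)-E\|a\|^2$, where the $x_i$ are i.i.d. with density $f*G$. Applying (1.3) and (3.2) to that density gives $E\|a\|^2=pI(f*G)+o(p)$. □

When the range of $f'/f$ is a bounded closed interval, the estimating equation may have no root. As in Proposition 5.3 of Ohnishi and Yanagimoto (2003), one can truncate each $a_i$ to that range. This cannot increase the loss, so the theorem remains valid.

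*Example 4.1.* Let $x\sim N_p(\mu,\sigma^2I_p)$ with $\sigma^2$ known. The root of the estimating function is $\hat\mu=x+\sigma^2a(x)$, and its mean squared error is $\sigma^4R(a)$. Hence $\hat\mu$ strictly dominates $x$ for every $p\ge4$. Its Bayes risk per coordinate tends to the optimal value under every i.i.d. prior. For $p=4$, it is the James–Stein estimator shrinking toward the grand mean.

*Example 4.2.* For standard Cauchy errors, $I(f)=1/2$. At $\mu=0$, a single charge at the origin improves (2.1) by $E[(p-2)^2/\|x\|^2]$. This is $o(p)$ by the law of large numbers. (Uniform integrability holds because $p/\|x\|^2$ is at most the average of $3/(x_i^2+x_j^2+x_l^2)$ over triples.) In contrast, $a$ improves (2.1) by $p/2+o(p)$.

There is also a gain under an ordinary loss function. The second derivative of $\log(1+z^2)$ is at most 2. For $\hat\mu=x+a(x)/2$, Taylor's formula and (3.2) therefore give

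$$E\sum_i\log\{1+(\hat\mu_i-\mu_i)^2\}\le E\sum_i\log\{1+(x_i-\mu_i)^2\}-\tfrac14E\|a\|^2 .$$

Thus $\hat\mu$ dominates the maximum likelihood estimator under this loss. When $G_\mu\to G$ weakly, the gain is at least $pI(f*G)/4+o(p)$.

## 5. Regression case

We now regard $p$ as the sample size and consider the model

$$x=\alpha\mathbf 1+D\beta+z .$$

Here $D$ is a known $p\times r$ matrix of rank $r$ with $D^T\mathbf 1=0$. The intercept $\alpha$ and the density $g$ of $z$ are unknown. Define

$$L(\beta)=u(x-D\beta),\qquad \Psi(\beta)=\frac{\partial}{\partial\beta}\log L(\beta)=-D^Ta(x-D\beta).$$

Neither function involves $\alpha$ or $g$. The likelihood estimating function, which requires both, is

$$\Psi_M(\beta)=-D^T\nabla\log g(x-\alpha\mathbf 1-D\beta).$$

**THEOREM 5.1.** *Let $g$ be exchangeable with finite Fisher information, and put $J_p=E\|a(z)\|^2/(p-1)$. For every $p\ge4$ and every such $D$, the following hold at the true $\beta$:*

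$$E\Psi=0,\qquad E[\Psi\Psi^T]=-E\Big[\frac{\partial\Psi}{\partial\beta^T}\Big]=E[\Psi\Psi_M^T]=J_p\,D^TD. \tag{5.1}$$

*If the errors are i.i.d. with a fixed density $f$ and $I(f)<\infty$, then*

$$E[(\Psi-\Psi_M)(\Psi-\Psi_M)^T]=\{I(f)-J_p\}D^TD,\qquad J_p\to I(f). \tag{5.2}$$

PROOF. By translation invariance, $\Psi=-D^Ta(z)$. By exchangeability, $Ea$ is a multiple of $\mathbf 1$, so $E\Psi=0$.

Consider the two matrices

$$E[aa^T]\quad\text{and}\quad E[a(\nabla\log g)^T]=-\big(E[\partial_ja_i]\big)_{i,j},$$

where the equality is (3.1). Both commute with all permutation matrices, and both are annihilated on the left by $\mathbf 1^T$. Each is therefore a multiple of $I_p-\mathbf 1\mathbf 1^T/p$. By (3.2), both have trace $E\|a\|^2$, so both multiples equal $J_p$. This proves (5.1).

For i.i.d. errors, $E[\Psi_M\Psi_M^T]=I(f)D^TD$, which gives the equality in (5.2). Finally, (3.2) and (1.3) give $(p-1)J_p=pI(f)-o(p)$. □

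The information of $\Psi$ in the sense of Godambe (1960) is $J_pD^TD$. Its efficiency relative to the true likelihood is thus $J_p/I(f)$. This ratio does not depend on the design or on the number of regressors, and it tends to one. The statistic

$$\hat J(\beta)=\|a(x-D\beta)\|^2/(p-1)$$

is exactly unbiased for $J_p$ at the true $\beta$. If only the one-block term of (1.2) is retained, (5.1) still holds, but the method reduces to least squares.

For fixed $r$, the function $L$ also reproduces local likelihood ratios and yields an efficient estimator. The second part below uses Le Cam's discretization device, as in Bickel (1982).

**PROPOSITION 5.1.** *Let the errors be i.i.d. with a fixed density $f$ and $I(f)<\infty$. Let $r$ be fixed, normalize $D^TD=I_r$, and suppose that the largest row norm of $D$ tends to zero.*

(i) *For each fixed $h\in\mathbb R^r$,*

$$\log\frac{L(\beta+h)}{L(\beta)}-\log\frac{g(z-Dh)}{g(z)}\to0\quad\text{in probability}.$$

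(ii) *Let $\tilde\beta$ be a preliminary estimator with $\tilde\beta-\beta=O_P(1)$, rounded to $\mathbb Z^r$. Then $\hat\beta=\tilde\beta+\Psi(\tilde\beta)/\hat J(\tilde\beta)$ satisfies $\hat\beta-\beta\to N_r(0,I(f)^{-1}I_r)$ in distribution.*

PROOF. We use local asymptotic normality (Hájek and Šidák, 1967, Chapter VI). For bounded $h_p$, the laws at $\beta$ and $\beta+h_p$ are mutually contiguous, and

$$\log\frac{g(z-Dh_p)}{g(z)}=h_p^T\Psi_M(\beta)-\tfrac12I(f)\|h_p\|^2+o_P(1). \tag{5.3}$$

Moreover, $\Psi_M(\beta)\to N_r(0,I(f)I_r)$ in distribution.

(i) Put $b=Dh$ and $\Lambda(\theta)=\{g(z-\theta b)/g(z)\}^{1/2}$ for $0\le\theta\le1$. Then $\Lambda(0)=1$ and

$$E\int_0^1\Lambda'(\theta)^2d\theta\le I(f)\|h\|^2/4 .$$

Hence $\Lambda$ is tight in $C[0,1]$. By (5.3), its limit is a strictly positive process, so $1/\min\Lambda=O_P(1)$.

The segment from $z$ to $z-b$ lies in $\Omega$ almost surely. When $\min\Lambda>0$, the difference in (i) therefore equals $-\int_0^1\Delta(z-\theta b)\,d\theta$, where $\Delta=b\cdot(a-\nabla\log g)$. A change of variables and (5.2) give

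$$E\int_0^1\Delta(z-\theta b)^2\Lambda(\theta)^2d\theta\le E\Delta(z)^2=\{I(f)-J_p\}\|h\|^2\to0 .$$

This proves (i).

(ii) At the true parameter, $\Psi-\Psi_M\to0$ in probability by (5.2). Also $\hat J\to I(f)$ in probability, by (1.3) and the law of large numbers. By contiguity, both statements remain true when the functions are evaluated at $\beta+h_p$, for bounded nonrandom $h_p$.

Now expand the log likelihood ratio between $\beta+h_p+h$ and $\beta$ by (5.3), once directly and once through $\beta+h_p$. Comparing the two expansions gives

$$\Psi_M(\beta+h_p)=\Psi_M(\beta)-I(f)h_p+o_P(1).$$

With arbitrarily high probability, $\tilde\beta-\beta$ lies in a nonrandom bounded set of bounded cardinality. We may therefore substitute it for $h_p$. This yields $\hat\beta-\beta=\Psi_M(\beta)/I(f)+o_P(1)$. □

## 6. Electrostatic views

The use of a Coulomb potential in Section 5 is forced by the information identity.

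**PROPOSITION 6.1.** *Let $w$ be a positive $C^2$ function on an open set $\Omega_0\subset\mathbb R^p$, where both $w$ and $\Omega_0$ are invariant under permutations and under translation along $\mathbf 1$. Fix a design $D$ as in Section 5. Suppose that the score $\Psi$ of $w(x-D\beta)$ satisfies $E[\Psi\Psi^T]=-E[\partial\Psi/\partial\beta^T]$ for every exchangeable error density with finite Fisher information and compact support in $\Omega_0$. Then $w$ is harmonic on $\Omega_0$.*

PROOF. The symmetry argument used for Theorem 5.1 gives

$$E\Big[\Psi\Psi^T+\frac{\partial\Psi}{\partial\beta^T}\Big]=D^TE\Big[\frac{\nabla\nabla^Tw}{w}\Big]D=\frac{E[\triangle w/w]}{p-1}\,D^TD .$$

Take symmetrized smooth densities concentrating on the permutations of a point of $\Omega_0$. Then $\triangle w$ vanishes at that point. □

If $\Omega_0=\mathbb R^p$, Liouville's theorem makes $w$ constant. An informative pseudo-likelihood of this kind must therefore have singularities.

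The function $W$ in (3.4) explains where we have placed them. Move each coordinate from $x_i$ to $x_i+\theta v(x_i)$. Then $W$ is the rate at which the logarithm of the potential, multiplied by the Jacobian, changes at $\theta=0$. For a single charge at the origin this rate equals 2 under a dilation, but it can be of order $p$ under other motions. The subspaces $F_{\mathcal P}$ are preserved by all these motions, and Theorem 3.2 shows that their joint potential responds by only $O(p\varepsilon)$ on average.

The exponent $1/3$ in that theorem cannot be improved by using another distribution-free dominating field.

**PROPOSITION 6.2.** *There are absolute constants $c,C_0>0$ with the following property. Let $U$ be a field with $R(U)\le R(0)$ for all i.i.d. densities of finite Fisher information, and let $1\le M\le p$ be an integer. Then there exist a density $f$ on $[0,M]$ with $I(f)\le C_0$, and $v\in C_c^\infty$ with $\|v'\|_\infty\le1$, such that under $g=\prod_if(x_i)$,*

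$$\big|R(V)-R(U)-E\|U-V\|^2\big|\ge c\,p\,(M/p)^{1/3}.$$

For these densities, Theorem 3.2 applies with $\nu=M/p$. The two bounds differ by a factor of order $\{\log(e/\nu)\}^{1/2}$.

PROOF. The expression inside the absolute value is $2E[(U-V)\cdot(\nabla\log g-U)]$. Comparing $v$ with $-v$, it suffices to make $E[V\cdot(\nabla\log g-U)]$ of the stated order.

Fix a density $\chi$ on $[0,1]$ which has finite Fisher information and is a positive constant on $[1/3,2/3]$. Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$ and $|\psi|,|\psi'|,|\psi''|\le1/2$. Let $h=\eta(M/p)^{1/3}$, where $\eta\le1/3$. Choose $\lfloor M/(3h)\rfloor$ disjoint intervals $A_j=(b_j,b_j+h)$ in $[M/3,2M/3]$. For signs $e_j$, put

$$f(w)=\frac{\chi(w/M)}M\Big\{1+h\sum_je_j\psi\Big(\frac{w-b_j}h\Big)\Big\},\qquad v(w)=h\sum_je_j\psi'\Big(\frac{w-b_j}h\Big).$$

Then $I(f)\le C_0$ and $E[V\cdot\nabla\log g]=p\int vf'\ge c_1ph$, with absolute constants $C_0$ and $c_1>0$. The assumption on $U$ gives $E\|U\|^2\le4C_0p$.

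Write $V\cdot U=h\sum_je_jY_j$, where $Y_j=\sum_iU_i\,\psi'((x_i-b_j)/h)$. If $n_j$ is the number of coordinates in $A_j$, then

$$Y_j^2\le n_j\sum_{i:\,x_i\in A_j}U_i^2 .$$

Let $f_\pm$ and $g_\pm$ be the densities with $e_j=\pm1$ and the other signs fixed. We have $H^2=\int(\sqrt{f_+}-\sqrt{f_-})^2\le Ch^3/M$. Separating one coordinate and using subadditivity of the squared Hellinger distance gives

$$\int n_j(\sqrt{g_+}-\sqrt{g_-})^2dx\le2pH^2\Big(1+p\int_{A_j}f_-\Big)\le\frac{Cph^3}M\Big(1+\frac{ph}M\Big).$$

The average of $e_jEY_j$ over $e_j$ is $\frac12\int Y_j(\sqrt{g_+}+\sqrt{g_-})(\sqrt{g_+}-\sqrt{g_-})\,dx$. Apply the Schwarz inequality over $x$, $j$ and the signs. The average of $E[V\cdot U]$ over all signs is then at most

$$Ch\sqrt p\,\Big\{\frac Mh\cdot\frac{ph^3}M\Big(1+\frac{ph}M\Big)\Big\}^{1/2}=Cph\Big(h^2+\frac{ph^3}M\Big)^{1/2}\le C\eta\,ph .$$

For a sufficiently small absolute $\eta$, some choice of signs gives $E[V\cdot(\nabla\log g-U)]\ge c_1ph/2$. □

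## Appendix

Lemma 1 represents $W$ as a posterior mean. Lemmas 2 and 3 bound the potential from above and from below. Together they give Lemma 4, which was used in Theorem 3.2. Bounding a Bayes mixture from below by a neighborhood of one component, as in Lemma 3, is a standard device; see Barron (1998).

Throughout, $v\in C^1$ satisfies $|v'|\le1$, and $W$ is defined by (3.4). We assume $0<\lambda\le1/4$ and $0<\delta\le1$, and put $\ell=\log(e/\delta)$ and $s=\delta^2\ell$.

For $x\in\Omega$, the integrand of (2.2) divided by $u(x)$ defines a probability distribution of $(\mathcal P,c,t)$. Denote its expectation by $\langle\cdot\rangle$, and set

$$\xi_t(w,c)=\frac{\{v(w)-v(c)\}(w-c)}t-v'(w),\qquad T=\sum_i\xi_t(x_i,m_i).$$

The Lipschitz condition and integration by parts give

$$|\xi_t(w,c)|\le\frac{(w-c)^2}t+1,\qquad\int\xi_t(w,c)\,\phi_t(w-c)\,dw=0. \tag{A.1}$$

**LEMMA 1.** *For $x\in\Omega$, we have $|W(x)|\le\langle|T|+k\rangle\le3p$.*

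PROOF. Given $(\mathcal P,t)$, the $c_B$ are independent $N(\bar x_B,t/|B|)$ variables. Given $\mathcal P$, the variable $S_{\mathcal P}/t$ has the $\chi^2_{p-k-2}$ distribution. Hence all expectations below exist, and $\langle\|x-m\|^2/t\rangle=p-2$.

Differentiating (2.2) gives $a_i=-\langle(x_i-m_i)/t\rangle$. Integration by parts in each $c_B$ gives

$$\Big\langle\sum_iv(m_i)\frac{x_i-m_i}t\Big\rangle=-\Big\langle\sum_{B\in\mathcal P}v'(c_B)\Big\rangle .$$

Therefore $W=\langle-T+\sum_Bv'(c_B)\rangle$, which proves the first inequality. The second follows from (A.1) and $k\le p$. □

**LEMMA 2.** *Let $\omega:\mathbb R\to[0,1]$ be measurable with $\int\omega\le M$, where $M\ge1$. Then*

$$\log\int e^{\lambda|W(x)|}\,u(x)\prod_i\omega(x_i)\,dx\le17\lambda^2p+C(p\delta^2+M\ell).$$

PROOF. Lemma 1 and Jensen's inequality give

$$e^{\lambda|W|}\le\langle e^k(e^{\lambda T}+e^{-\lambda T})\rangle .$$

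For either sign, set

$$H(c,t)=\int e^{\pm\lambda\xi_t(w,c)}\phi_t(w-c)\,\omega(w)\,dw .$$

By (A.1), $e^{\lambda|\xi_t|}\phi_t(w-c)\le2\phi_{2t}(w-c)$. It follows that $H\le M/\sqrt t$ and $\int H\,dc\le2M$. Using $\omega\le1$, the inequality $e^z\le1+z+z^2e^{|z|}/2$, and (A.1), we also obtain

$$H\le1+\lambda^2\int\Big(\frac{w^2}t+1\Big)^2\phi_{2t}(w)\,dw=1+17\lambda^2 .$$

A block of size $b$ therefore contributes

$$\int H(c,t)^b\,dc\le2M\Big\{e^{17\lambda^2}\min\big(1,M/\sqrt t\big)\Big\}^{b-1}.$$

The exponents $b-1$ add up to $p-k\ge3$, and $\int_0^\infty\min(1,M/\sqrt t)^3dt=3M^2$. By (2.2), the integral in the lemma is thus at most

$$6M^2e^{17\lambda^2p}\cdot\frac1{p!}\sum_{\mathcal P}A^{|\mathcal P|}\prod_{B\in\mathcal P}(|B|-1)!,\qquad A=2eM .$$

Extend the sum to all partitions. Counting permutations by their cycles shows that the sum, divided by $p!$, becomes the coefficient of $\zeta^p$ in $(1-\zeta)^{-A}$. Evaluating this series at $\zeta=1/(1+\delta^2)$ bounds the coefficient by

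$$(1+\delta^2)^p(1+\delta^{-2})^A\le\exp(p\delta^2+2A\ell).\qquad\square$$

**LEMMA 3.** *Let $y\in(\delta\mathbb Z)^p$ have $K\le p-3$ distinct coordinates. Let $Q_y(x)$ be the average of $\Phi_s(x-y')$ over the rearrangements $y'$ of $y$. Then*

$$Q_y(x)\le u(x)\exp\{C(p\delta^2+K\ell)\}.$$

PROOF. Let $n_1,\dots,n_K$ be the multiplicities of the values of $y$. There are $p!/\prod_jn_j!$ distinct rearrangements $y'$. For each of them, take the partition into its level sets, and restrict each $c_B$ to the open interval of length $\delta^2$ centered at the value of $y'$ on $B$. Distinct rearrangements give disjoint sets of pairs $(\mathcal P,c)$.

Restrict $t$ to $[s,s(1+1/p)]$, where $\Phi_t\ge e^{-1/2}\Phi_s$. By Jensen's inequality, the average of $\Phi_s(x-m)$ over the box of centers is at least

$$\Phi_s(x-y')\exp\{-p\delta^4/(24s)\}\ge\Phi_s(x-y')\,e^{-p\delta^2}.$$

Since $s\ge\delta^2$, it follows from (2.2) that

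$$u(x)\ge e^{-1/2-p\delta^2}\,\frac{\delta^2}p\,\Big(\prod_{j=1}^K\frac{\delta^2}{n_j}\Big)\,Q_y(x).$$

Finally, $\delta^2/n\ge\delta^4e^{-n\delta^2}$ for every $n\ge1$. The right-hand side is therefore at least $e^{-1/2-3p\delta^2}\delta^{4(K+1)}Q_y(x)$. □

**LEMMA 4.** *For every $y\in(\delta\mathbb Z)^p$ with $K$ distinct coordinates,*

$$\log\int\exp\{\lambda|W(x)|-\|x-y\|^2\}\,\Phi_s(x-y)\,dx\le17\lambda^2p+C(p\delta^2+K\ell).$$

PROOF. If $K\ge p-2$, then $K\ge p/2$, and the claim follows from $|W|\le3p$.

Otherwise put $\omega(w)=\max_je^{-(w-y_j)^2}$. Then $\int\omega\le2K$ and $e^{-\|x-y\|^2}\le\prod_i\omega(x_i)$. Both $W$ and $\prod_i\omega(x_i)$ are symmetric functions of $x$. The integral is therefore at most

$$\int e^{\lambda|W(x)|}\,Q_y(x)\prod_i\omega(x_i)\,dx .$$

Apply Lemma 3, and then Lemma 2 with $M=2K$. □
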